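\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand\I{\mathcal I}
\newcommand\K{\mathcal K}
\newcommand\J{\mathcal J}
\newcommand\Li{\mathcal L}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\one{\mathbf 1}

\begin{document}
\title{Exact Performance Evaluation of Stochastic Bipartite Matching Models from the Facets of the Stability Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stable stochastic bipartite matching model under the first-come-first-matched policy. The known general formulas for its performance metrics have exponentially many terms, even on trees of bounded degree. We derive a recursion, valid for every connected compatibility graph, that has one unknown per facet of the stability region. Suppose that there are $n$ classes and $F$ facets, and that each customer class is compatible with at most $d$ server classes. The recursion then gives the normalization constant in $O(n^3F^d)$ operations, and all matching rates, waiting probabilities, and waiting-time generating functions in $O(n^4F^{d+1})$ operations. Together with an unconditional lower bound, this shows that a family of graphs with bounded $d$ can be evaluated exactly, as fractions, in polynomial time if and only if $F$ is polynomially bounded. Under the counting exponential-time hypothesis, the exponent of $F$ must grow linearly with $d$. We also give closed forms for trees and uniformly loaded cycles.
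\end{abstract}

\section{Introduction}

In a stochastic bipartite matching model, customers and servers of several classes arrive at random and leave in compatible pairs. Such models describe waiting lists, for instance for housing or transplants, in which either party may have to wait for the other. Under the first-come-first-matched policy, priority goes to the compatible item that has waited longest.

This model was introduced in~\cite{CKW09}. Adan and Weiss~\cite{AW12} found its stability region and wrote the normalization constant and the matching rates as sums over permutations of the classes. Adan, Bu\v{s}i\'c, Mairesse, and Weiss~\cite{ABMW} obtained the product-form distribution of the queues and conjectured that the normalization constant is hard to compute. Comte and Dorsman~\cite{CD21} then gave recursions for the normalization constant, the waiting probabilities, and the mean waiting times. Their unknowns are indexed by independent sets of the compatibility graph, of which large sparse graphs have exponentially many.

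We replace the independent sets with the \emph{facets} of the stability region, that is, its irredundant defining inequalities. Let $n$ be the number of classes, $F$ the number of facets, and $d$ the largest number of server classes compatible with one customer class. For stable models, we prove the following.
\begin{itemize}
\item The metrics above, the matching rates, and the generating functions of the waiting times can be computed exactly in $O(n^4F^{d+1})$ operations (Theorem~\ref{th:main}). For bounded $d$, this is polynomial on outerplanar graphs, on rings, and on trees with a bounded number of added edges.
\item For \emph{every} connected graph, there are rates of $O(n)$ bits each for which the normalization constant, written as a fraction, takes at least $F-n$ bits (Theorem~\ref{th:size}). For bounded $d$, the number of facets therefore determines which families of graphs admit exact evaluation in polynomial time (Corollary~\ref{co:dichotomy}).
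\item The exponent of $F$ must be linear in $d$ under the counting exponential-time hypothesis. Without a bound on $d$, the problem is \#P-hard even when $F=O(n)$ (Theorem~\ref{th:hard}).
\end{itemize}
Customers and servers can be exchanged in these statements, so a degree bound on either side is enough. We do not classify families whose degrees are unbounded on both sides.

Section~\ref{sec:model} presents the model and its stability region. Section~\ref{sec:perf} derives the recursion and discusses its complexity. Section~\ref{sec:examples} applies it to trees and cycles. The longer proofs are in the appendix.

\section{Model and preliminary results}\label{sec:model}

\subsection{Model and notation}

\paragraph{Compatibility graph}
Let $G$ be a connected bipartite graph on $V=\I\cup\K$, where $\I$ contains $I$ customer classes, $\K$ contains $K$ server classes, and $n=I+K\ge3$. We write $i\sim k$ for an edge and $\K_i$ for the neighborhood of $i\in\I$, so that $d=\max_i|\K_i|$. The neighborhood of a set or sequence $A$ of customer classes is $\K(A)$, and $\I(A)$ is defined likewise for server classes. For $S\subseteq V$ and $b\in\R^V$, we put $\bar S=V\setminus S$ and $b(S)=\sum_{v\in S}b_v$. A set is connected if it induces a connected subgraph. The unit vectors of $\R^V$ are denoted by $e_v$.

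\paragraph{Matching dynamics}
Every slot brings one customer, of class $i$ with probability $\lambda_i>0$, and one server, of class $k$ with probability $\mu_k>0$. All classes are independent. We write $\lambda(S)$ and $\mu(S)$ for the sums of these probabilities over $S\cap\I$ and $S\cap\K$. The customer is presented to the system first, and then the server. A presented item leaves with the oldest compatible waiting item if there is one, and waits otherwise.

A state is a pair $(c,s)$ of sequences that list the classes of the waiting customers and servers, oldest first. No entry of $c$ is compatible with an entry of $s$. Let $\Pi_j$ be the set of such pairs with $|c|-|s|=j$. The state at the end of a slot is a Markov chain on $\Pi_0$.

\paragraph{Performance metrics}
In stationarity, let $r_{ik}(j)$ be the probability that the customer of slot $0$ has class $i$ and is matched with the server of slot $j\in\Z$, and that this server has class $k$. The matching rates $r_{ik}$, the waiting probabilities $\omega_i$, and the mean numbers $L_i$ of waiting customers are given by
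\begin{equation}\label{eq:metrics}
r_{ik}=\sum_{j\in\Z}r_{ik}(j),\qquad
\lambda_i\omega_i=\sum_{k\in\K_i}\sum_{j\ge1}r_{ik}(j),\qquad
L_i=\sum_{k\in\K_i}\sum_{j\ge1}j\,r_{ik}(j).
\end{equation}
A class-$i$ customer waits $j\ge1$ slots with probability $\sum_k r_{ik}(j)/\lambda_i$, and its mean waiting time is $L_i/\lambda_i$. The metrics of the servers are obtained in the same way from the values $r_{ik}(-j)$.

\subsection{Stability conditions and stationary distribution}

For a state $(c,s)$ with arbitrary lengths, let
\[
\phi(c,s)=\prod_{p=1}^{|c|}\frac{\lambda_{c_p}}{\mu(\K(c_1,\dots,c_p))}\prod_{p=1}^{|s|}\frac{\mu_{s_p}}{\lambda(\I(s_1,\dots,s_p))}.
\]
We rely on the following results of~\cite{ABMW,AW12}. Part (a) is stated in this form in \cite[Theorem~1]{CD21}. Part (b) follows from the uniqueness of the first-come-first-served matching of two finite sequences \cite[Lemma~1]{ABMW}.

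\begin{theorem}\label{th:known}
(a) The chain is ergodic if and only if $\lambda(A)<\mu(\K(A))$ for every non-empty $A\subsetneq\I$. Its stationary distribution is then $\pi=\pi(\varnothing)\phi$ on $\Pi_0$, where $\varnothing$ is the empty state.

(b) The matching obtained by presenting a finite sequence of customers and a finite sequence of servers does not depend on how the two sequences are interleaved.
\end{theorem}

We call $\pi(\varnothing)$ the normalization constant.

\subsection{Facets of the stability region}\label{sec:facets}

Let $H$ be a connected acyclic digraph on a set $V$; connectivity always ignores orientations. A set of vertices is \emph{lower} if no arc enters it, and \emph{upper} if no arc leaves it. A \emph{side} is a lower or upper set $S$ such that $S$ and $\bar S$ are both non-empty and connected. Sides come in complementary pairs, one lower and one upper. We write $\partial S$ for the set of vertices of $S$ that have a neighbor in $\bar S$.

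Orient $G$ from the servers to the customers, and let $F$ be its number of lower sides. It is a standard fact that $F$ is the number of facets of the stability region (see~\cite{VV06}), and we recall the reason. Stability means that $\mu(D)>\lambda(D)$ for every lower set $D\ne\emptyset,V$. By the max-flow min-cut theorem, the closure of the region is the convex hull of the vectors $e_i+e_k$ with $i\sim k$. The face $\mu(D)=\lambda(D)$ is spanned by the edges that do not leave $D$. The rank of these vectors is $n$ minus the total number of components of $D$ and $\bar D$. So the face is a facet exactly when $D$ is a side, and distinct lower sides give distinct facets. In particular, $n-1\le F\le2^{n-1}$.

We will construct stable instances from flows. Positive numbers $f_{uv}$ on the arcs $u\to v$ of $H$ define the vector $b=\sum f_{uv}(e_u-e_v)$. It satisfies $b(V)=0$, and $b(D)>0$ for every lower set $D\neq\emptyset,V$. When $H=G$, the arrival probabilities $|b_v|/\sigma$, with $\sigma=\sum f_{uv}$, are therefore stable.

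\section{Performance evaluation by recursion over the facets}\label{sec:perf}

From now on, the model is stable. An operation is an arithmetic operation or an elementary combinatorial step. For rational arrival probabilities, $\ell$ denotes the binary length of the input $(G,\lambda,\mu)$, and computing a number means writing it as a fraction of binary integers. Our main result is the following.

\begin{theorem}\label{th:main}
Given only $(G,\lambda,\mu)$, one can compute
\begin{itemize}
\item[(a)] the normalization constant in $O(n^3F^d)$ operations;
\item[(b)] the matching rates, and the waiting probability, mean waiting time, and (rational) waiting-time generating function of every class, in $O(n^4F^{d+1})$ operations.
\end{itemize}
For rational inputs, both computations take deterministic time $F^{d+O(1)}\ell^{O(1)}$.
\end{theorem}

Section~\ref{sec:partition} partitions a cone associated with a digraph. Sections~\ref{sec:norm} and~\ref{sec:wait} express the metrics as integrals over such cones and evaluate them using this partition. The proof is completed in Section~\ref{sec:complexity}.

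\subsection{Partition of the order cone}\label{sec:partition}

Let $H$ be a connected acyclic digraph on $V$. For $S\subseteq V$, define
\[
C(S)=\{x\in\R^S: x_u\le x_v\text{ for every arc $u\to v$ inside }S\}.
\]

\paragraph{Heights}
The \emph{height} $\eta_S(x)$ of a point $x\in C(S)$ on a side $S$ is defined as follows.
\begin{itemize}
\item If $S$ is upper, $\eta_S(x)=\min_{u\in\partial S}x_u$.
\item If $S$ is lower, $\eta_S(x)$ is the least $t$ such that $\partial S$ is contained in a single component of $\{u\in S:x_u\le t\}$.
\end{itemize}
In both cases the height is one of the coordinates of $x$, and $\eta_S(x+t\one)=\eta_S(x)+t$. A vector is \emph{good} on $S$ if its restriction lies in $C(S)$ and has positive height when $S$ is upper, or negative height when $S$ is lower.

\paragraph{Junctions}
A \emph{junction at} $v\in V$ is a partition $\J$ of $V\setminus\{v\}$ into sides such that every lower member of $\J$ has an arc to $v$. This condition bounds the number of lower members by the in-degree of $v$. The asymmetry in the definition of the height is designed to match it.

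\begin{lemma}\label{le:partition}
Let $x\in\R^V$ satisfy $x_v=0$ and $x_u\neq0$ for all $u\ne v$.
\begin{itemize}
\item[(a)] We have $x\in C(V)$ if and only if $x$ is good on every member of some junction at $v$. This junction is then unique, and we denote it by $\J(x)$.
\item[(b)] Suppose that $x\in C(V)$, and let $S$ be a side containing $v$. Assume that $x$ is negative on $\bar S$ if $\bar S$ is lower, and positive on $\bar S$ if $\bar S$ is upper. Then $\bar S\in\J(x)$ if and only if $\eta_S(x)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $N_1,\dots,N_m$ be the components of $\{u:x_u<0\}$ that are adjacent to $v$. Put $M=\{v\}\cup N_1\cup\dots\cup N_m$.

\emph{Existence.} Let $x\in C(V)$. Then $M$ and the sets $N_j$ are connected lower sets. Let $D_j$ be the union of $N_j$ and of those components of $\bar M$ whose outside neighbors all lie in $N_j$. The sets $D_j$ are disjoint, connected, and lower, and $\partial D_j\subseteq N_j$. The set $\bar D_j$ is connected, because $M\setminus N_j$ is connected and adjacent to every component of $\bar M$ outside $D_j$. Thus $D_j$ is a lower side on which $x$ is good. It has an arc to $v$, since a negative neighbor of $v$ is an in-neighbor.

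Each remaining component $U$ of $\bar M$ is upper and has a connected complement. A negative vertex adjacent to $M$ belongs to $M$, so $x$ is positive on $\partial U$. These components and the sets $D_j$ form the required junction.

\emph{Converse and uniqueness.} Suppose that $x$ is good on the members of a junction $\J$ at $v$. Consider an arc that is not inside a member. Its tail is $v$ or a boundary vertex of a lower member, and its head is $v$ or a boundary vertex of an upper member. The tail is therefore non-positive and the head non-negative. Hence $x\in C(V)$.

Let $D$ be a lower member, and let $N$ be the component of its negative vertices that contains $\partial D$. The outside neighbors of $D$ are non-negative and include $v$, so $N$ is one of the sets $N_j$. Moreover, $\bar D$ is the component of $\bar N$ that contains $v$, so $N$ determines $D$. Every $N_j$ arises in this way: it contains a negative neighbor of $v$, which must be a boundary vertex of a lower member. The lower members are thus determined by $x$. The upper members are connected and pairwise non-adjacent, so they are the components of what remains.

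\emph{Proof of (b).} Let $S$ be upper. Then $\eta_S(x)=0$ means that $v\in\partial S$ and $x\ge0$ on $\partial S$, which says that $\bar S=N_j$ for some $j$. If $\bar S=N_j$, then $D_j=N_j$ because $S$ is connected. If $\bar S=D_j$, then $D_j=N_j$ because $\bar S$ is connected and negative. This proves the equivalence.

Let $S$ be lower. All non-positive vertices lie in $S$. The components of $\{u:x_u\le0\}$ are $M$ and the negative components not adjacent to $v$. Hence $\eta_S(x)=0$ if and only if $\partial S$ is contained in $M$ but in none of the sets $N_j$. The set $\bar S$ is connected and disjoint from $M$, and its outside neighborhood is $\partial S$. The condition therefore says that $\bar S$ is a component of $\bar M$ that was not added to any $D_j$, that is, an upper member of $\J(x)$.
\end{proof}

\subsection{Normalization constant}\label{sec:norm}

Fix a root $o\in V$. For $b\in\R^V$, define
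\[
Z(H,b)=\int_{\{x\in C(V):\,x_o=0\}}e^{b\cdot x}\prod_{v\ne o}dx_v.
\]
When $b(V)=0$, translating $x$ shows that this integral does not depend on the root. Put $\delta(S)=b(S)$ for a lower side and $\delta(S)=-b(S)$ for an upper side. Exactly one side in each complementary pair avoids $o$. For $H=G$, the next recursion therefore has one unknown per facet.

\begin{proposition}\label{pr:rec}
Assume that $\delta(S)>0$ for every side $S\not\ni o$. Define $W(S)$ for these sides, in order of increasing size, by
\begin{equation}\label{eq:rec}
\delta(S)\,W(S)=\sum_{\J\ni\bar S}\ \prod_{T\in\J\setminus\{\bar S\}}W(T),
\end{equation}
where the sum is over all junctions that have $\bar S$ as a member. Then
\begin{equation}\label{eq:Z}
Z(H,b)=\sum_{\J\text{ at }o}\ \prod_{S\in\J}W(S).
\end{equation}
\end{proposition}

\begin{proof}
Let $W(S)\in[0,\infty]$ be the integral of $\exp(\sum_{u\in S}b_ux_u)$ over the points of $\R^S$ that are good on $S$. Lemma~\ref{le:partition}(a) and Tonelli's theorem give~\eqref{eq:Z}. It remains to show that these integrals satisfy~\eqref{eq:rec}.

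Split the domain of $W(S)$, up to a null set, according to the vertex $v\in S$ with $x_v=\eta_S(x)$. Write $x=y+t\one$ with $y_v=0$. The variable $t$ ranges over $(0,\infty)$ if $S$ is upper and over $(-\infty,0)$ if $S$ is lower. In both cases it contributes the factor $1/\delta(S)$. The variable $y$ ranges over
\[
Y_v=\{y\in C(S):y_v=0=\eta_S(y)\}.
\]
Extend any $y\in\R^S$ to $\bar S$ by the constant $-1$ if $\bar S$ is lower, and by $+1$ if it is upper. The extension is good on $\bar S$, and it lies in $C(V)$ whenever $y\in Y_v$. By both parts of Lemma~\ref{le:partition}, $Y_v$ is, up to a null set, a disjoint union indexed by the junctions $\J\ni\bar S$ at $v$. The piece indexed by $\J$ is the product of the sets of good points of the members $T\ne\bar S$. Integrating gives~\eqref{eq:rec}. These members are proper subsets of $S$, so all the integrals are finite by induction.
\end{proof}

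Expanding the recursion writes $Z(H,b)$ as a sum of reciprocals of products of $|V|-1$ factors $\delta(S)$. The sides within one product are distinct. If $H$ has $F_H$ lower sides, it follows that
\begin{equation}\label{eq:PQ}
Z(H,b)=\frac{P_H(b)}{Q_H(b)},\qquad Q_H(b)=\prod_{S\not\ni o}\delta(S),
\end{equation}
where $P_H$ is a homogeneous integer polynomial of degree $F_H-|V|+1$.

We now return to the matching model. Let $\Gamma=\prod_i\lambda_i\prod_k\mu_k$, and define $b^z\in\R^V$ by $b^z_k=\mu_k$ for $k\in\K$ and $b^z_i=-z\lambda_i$ for $i\in\I$. For $b=b^1$, we have $\delta(S)=|\mu(S)-\lambda(S)|>0$, the slack in the inequality that defines the facet.

\begin{proposition}\label{pr:norm}
The normalization constant is given by $\pi(\varnothing)^{-1}=\Gamma\,Z(G,b^1)$.
\end{proposition}

The proof is in the appendix. By homogeneity, an instance constructed from a flow as in Section~\ref{sec:facets} satisfies
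\begin{equation}\label{eq:scaled}
\pi(\varnothing)=\frac{\sigma}{Z(G,b)\prod_v|b_v|}.
\end{equation}

\subsection{Matching rates, waiting probability, and waiting time}\label{sec:wait}

For $i\sim k$, let $G_{ik}$ be the digraph obtained by contracting the arc $k\to i$, rooted at the merged vertex. It is connected and acyclic, and its in-degrees are at most $d$. Its sides that avoid the root are the sides of $G$ that avoid $i$ and $k$. Proposition~\ref{pr:rec} thus applies to $(G_{ik},b^z)$ for $z$ near $1$; the weight of the root plays no role.

The next result, also proved in the appendix, is an integral counterpart of the link-length formula of \cite[Section~6]{ABMW}.

\begin{proposition}\label{pr:lag}
For all $z\ge1$ sufficiently close to $1$,
\begin{equation}\label{eq:lag}
R_{ik}(z):=\sum_{j\in\Z}r_{ik}(j)z^{-j}=\pi(\varnothing)\,\Gamma\,z^{I-1}Z(G_{ik},b^z).
\end{equation}
\end{proposition}

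To obtain the waiting times, we must separate the positive values of $j$ from the others. By~\eqref{eq:PQ}, $R_{ik}$ is a polynomial of degree $O(F)$ divided by $Q_+Q_-$, where
\[
Q_+(z)=\prod_{S\text{ upper}}\big(z\lambda(S)-\mu(S)\big),\qquad
Q_-(z)=\prod_{S\text{ lower}}\big(\mu(S)-z\lambda(S)\big),
\]
and both products are over the sides that avoid $i$ and $k$. By stability, the zeros of $Q_+$ lie in $[0,1)$ and those of $Q_-$ in $(1,\infty)$. There are therefore unique polynomials $A_+$ and $A_-$ such that $R_{ik}=A_+/Q_++A_-/Q_-$ and $\deg A_+<\deg Q_+$. The series in~\eqref{eq:lag} converges on an annulus $1<|z|<1+\varepsilon$. Uniqueness of the Laurent expansion there gives
\begin{equation}\label{eq:split}
\sum_{j\ge1}r_{ik}(j)z^{-j}=\frac{A_+(z)}{Q_+(z)},\qquad
\sum_{j\ge0}r_{ik}(-j)z^{j}=\frac{A_-(z)}{Q_-(z)}.
\end{equation}
These functions yield the waiting-time generating functions of the customers and of the servers. Their values and derivatives yield the metrics~\eqref{eq:metrics} and their analogues for the servers.

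\subsection{Time complexity and related work}\label{sec:complexity}

\paragraph{Upper bound}
It remains to find the sides and the junctions without searching through all subsets.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $H$ be $G$ or one of the digraphs $G_{ik}$. In a junction at $v$, every in-neighbor of $v$ lies in a lower member, and every lower member contains an in-neighbor. The upper members are the components of the rest. A junction is thus determined by assigning a lower side to each in-neighbor of $v$, so there are at most $F^d$ junctions at $v$.

Conversely, an assignment defines a junction if each in-neighbor lies in its assigned side, and these sides avoid $v$ and are pairwise equal or disjoint. Indeed, their union with $\{v\}$ is then a connected lower set, so the remaining components are upper sides. This test takes $O(n^2)$ operations.

Maintain a list of lower sides, initially empty and stored in a binary trie. Examine, once each, all pairs formed by a vertex and an assignment of listed sides to its in-neighbors. The first such pairs are the vertices with no in-neighbor. Whenever a junction is found, add the complements of its upper members to the list.

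Every lower side $D$ is eventually listed. To see this, take a point of $C(D)$ with distinct coordinates, translate it to height $0$, and extend it by $+1$ on $\bar D$. Lemma~\ref{le:partition} gives a junction that contains $\bar D$. Its lower members are proper subsets of $D$, so the claim follows by induction on $|D|$. All sides and junctions are thus found in $O(n^3F^d)$ operations.

Each junction occurs exactly once in~\eqref{eq:rec}--\eqref{eq:Z}, so one evaluation costs $O(n^2F^d)$. With Proposition~\ref{pr:norm}, this proves (a).

For (b), fix an edge and evaluate the recursion for $G_{ik}$ at $F+1$ values $z\in\{1,\dots,2F+1\}$ where no $\delta(S)$ vanishes. Whatever the signs of the $\delta(S)$, it returns the value of the rational function~\eqref{eq:PQ}. Interpolation recovers the numerator, and the Euclidean algorithm gives~\eqref{eq:split}, in $O(F^2)$ further operations. Since $F\ge n-1$, the cost per edge is $O(n^2F^{d+1})$.

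For rational inputs, clear denominators, so that each $\delta(S)$ is an integer of $O(\ell)$ bits. Every intermediate value is a sum of at most $F^{dn}$ reciprocals of divisors of $Q_H(b)$, so it has $(F\ell)^{O(1)}$ bits. Interpolation and the splitting~\eqref{eq:split} amount to rational linear systems of size $O(F)$. The time bound follows.
\end{proof}

\paragraph{Lower bounds}
The next two theorems, proved in the appendix, show that both $F$ and $d$ are needed. The first applies to each graph separately and uses no complexity assumption. It concerns exact values only.

\begin{theorem}\label{th:size}
For every connected compatibility graph and every integer $\beta\ge4n+16$, there are stable arrival probabilities with a common denominator at most $n^22^\beta$ such that the numerator of $\pi(\varnothing)$ in lowest terms has at least $(F-n)\beta/8$ bits.
\end{theorem}

\begin{corollary}\label{co:dichotomy}
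Consider any family of connected compatibility graphs with bounded customer degrees, or with bounded server degrees. For stable rational inputs on this family, the following are equivalent:
\begin{itemize}
\item[(i)] the normalization constant can be computed in polynomial time;
\item[(ii)] all the metrics of Theorem~\ref{th:main} can be computed in polynomial time;
\item[(iii)] the number of facets of the stability region is bounded by a polynomial in $n$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{th:main} and symmetry show that (iii) implies (ii), which implies (i). Under (i), the output has polynomial length. Theorem~\ref{th:size} with $\beta=4n+16$ then gives (iii).
\end{proof}

The counting exponential-time hypothesis (\#ETH) states that, for some $\varepsilon>0$, the satisfying assignments of a 3-CNF formula with $h$ variables cannot be counted in deterministic time $O(2^{\varepsilon h})$.

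\begin{theorem}\label{th:hard}
(a) Computing $\pi(\varnothing)$ is \#P-hard under Turing reductions, even on a family of graphs with $F=O(n)$.

(b) Under \#ETH, there are constants $\alpha>0$ and $d_0$ such that, for each fixed $d\ge d_0$, no deterministic algorithm computes $\pi(\varnothing)$ in time $F^{\alpha d}\ell^{O(1)}$ on all stable instances with customer degrees at most $d$.
\end{theorem}

\paragraph{Comparison with earlier formulas}
The recursions of~\cite{CD21} have one unknown for each independent set that meets both $\I$ and $\K$. There are at least $2^{K-d}-1$ such sets. As noted in~\cite{CD21}, the normalization formula of~\cite{AW12} can be evaluated in $O(n2^{\min(I,K)})$ operations, and $\min(I,K)\ge K/d$. For bounded $d$, both costs are exponential in $K$ on every graph. In contrast, $F$ is polynomial in the following cases.
\begin{itemize}
\item \emph{Outerplanar graphs.} Place the vertices on a circle so that no edges cross. Two disjoint connected sets cannot interleave, so the sides are circular intervals and $F\le\binom n2$.
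\item \emph{Trees with a fixed number $\nu$ of added edges.} At most $\nu+1$ edges join a side to its complement, so $F\le(n+\nu)^{\nu+1}$.
\item \emph{Rings}, where each customer class is compatible with an interval of circularly ordered server classes. The servers of a lower side form an interval. This interval determines the side unless the complement is a single vertex, so $F\le K^2+n$.
\end{itemize}
For dense graphs, the bound $F^d$ can be pessimistic. A server has a single junction, and a junction at a customer is determined by the customer classes in its lower members. After exchanging customers and servers if necessary, \eqref{eq:rec}--\eqref{eq:Z} thus have at most $n2^{\min(I,K)}$ terms.

\paragraph{Related techniques}
Bonald, Comte, and Mathieu~\cite{BCM17} gave polynomial recursions for a related multi-server queue with nested, line, or ring structure, or with strong symmetries. Reading sums over orderings as integrals over order cones rests on Stanley's triangulation~\cite{S86} and is developed in~\cite{BFLR}. The latter work also records that the denominator of such an integral is determined by the extreme rays of the cone; Theorem~\ref{th:size} is an arithmetic version of this fact. The closest precursor of Lemma~\ref{le:partition} that we know is the triangulation of F\'eray and Reiner~\cite{FR12}, which uses all connected lower sets. These can be exponentially many in a tree. Requiring the complement to be connected as well is what reduces the number of unknowns to $F$.

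\section{Explicit evaluation}\label{sec:examples}

\paragraph{Trees}
Let $G$ be a tree, with arbitrary degrees. Each edge $e$ defines one pair of sides, with slack $\delta_e$. The only junction at a vertex consists of its branches. Propositions~\ref{pr:rec}--\ref{pr:lag} give
\[
\pi(\varnothing)=\frac{\prod_e\delta_e}{\prod_i\lambda_i\prod_k\mu_k},\qquad
R_{ik}(z)=\delta_{ik}\,z^{I-1}\prod_{e\ne ik}\frac{\mu(S_e)-\lambda(S_e)}{\mu(S_e)-z\lambda(S_e)},
\]
where $S_e$ is the side of $e$ that avoids $i$ and $k$. Exactly $I-1$ of these sides are upper. The lag $j$ of a match between classes $i$ and $k$ is therefore distributed as a signed sum of independent geometric variables on $\{0,1,\dots\}$. An upper side adds a variable of mean $\mu(S_e)/\delta_e$, and a lower side subtracts one of mean $\lambda(S_e)/\delta_e$.

The example studied numerically in~\cite{CD21} is the path $A,1,B,2,C,3,D,4,E$. It has $\mu_A=\rho/4$ and $\mu_E=(1-\rho)/4$, and all other probabilities are $1/4$. The slacks alternate between $\rho/4$ and $(1-\rho)/4$, so
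\[
\pi(\varnothing)=4\rho^3(1-\rho)^3.
\]
As $\rho\downarrow0$, a class-$2$ customer is matched with class $C$ with probability tending to one. Its lag, multiplied by $\rho$, converges in distribution to $2X_1+X_2-X_3$, where the $X_j$ are independent unit exponentials. Hence $\omega_2\to5/6$. The same computation gives $(\omega_1,\omega_3,\omega_4)\to(1,1/6,0)$.

\paragraph{Cycles}
Let $G$ be a cycle with $I=K=m$ and uniform arrival probabilities. Scale $b$ to have entries $\pm1$, so that every slack is $1$. The sides are the paths with an odd number of vertices. Let $w_j^-$ and $w_j^+$ be the values of $W$ on lower and upper sides with $2j+1$ vertices. Equation~\eqref{eq:rec} reads
\[
w_0^-=w_0^+=1,\qquad w_j^-=\sum_{p+q=j-1}w_p^-w_q^-,\qquad w_j^+=2\sum_{p+q=j-1}w_p^-w_q^+.
\]
So $w_j^-$ is the $j$th Catalan number and $w_j^+=\binom{2j}j$. Rooting at a server and using~\eqref{eq:scaled}, we find that $\pi(\varnothing)^{-1}=\frac1m\binom{2m-2}{m-1}$, again a Catalan number.

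\appendix
\section*{Appendix: Proofs of the results of Section~\ref{sec:perf}}

\begin{proof}[Proof of Propositions~\ref{pr:norm} and~\ref{pr:lag}]
\emph{Step 1: unequal numbers of arrivals.} We claim that presenting one random customer maps the measure $\phi$ on $\Pi_j$ to the measure $\phi$ on $\Pi_{j+1}$. The argument is the partial-balance computation for order-independent queues~\cite{BK96}.

Fix $(c,s)\in\Pi_{j+1}$. The mass that reaches this state by appending a customer is $\mu(\K(c))\phi(c,s)$. Otherwise, the customer removes a server of some class $k\notin\K(c)$, placed just after position $p\in\{0,\dots,|s|\}$ of $s$. Put $a_p=\lambda(\I(s_1,\dots,s_p))$ and $a_p'=\lambda(\I(s_1,\dots,s_p,k))$. This removal has probability $a'_p-a_p$, so class $k$ contributes
\[
\mu_k\,\phi(c,s)\sum_{p=0}^{|s|}\Big(1-\frac{a_p}{a'_p}\Big)\prod_{q>p}\frac{a_q}{a'_q}=\mu_k\,\phi(c,s).
\]
Here the sum telescopes and $a_0=0$. The contributions add up to $\phi(c,s)$, which proves the claim. Symmetrically, presenting a server maps $\phi$ on $\Pi_j$ to $\phi$ on $\Pi_{j-1}$.

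Consider the two-sided stationary model, which is empty at arbitrarily early and arbitrarily late times. Starting from an early empty instant, present the customers up to slot $-1$ and the servers up to slot $j$. By Theorem~\ref{th:known} and the claim, the resulting state has distribution $\pi(\varnothing)\phi$ on $\Pi_{-1-j}$. It is independent of the class of customer $0$.

Let $E_{ik}$ be the set of states, of any lengths, in which $s$ has an entry in $\K_i$ and the first such entry is $k$. Presenting customer $0$ next and using Theorem~\ref{th:known}(b), we obtain
\begin{equation}\label{eq:cdf}
\sum_{j'\le j}r_{ik}(j')=\lambda_i\,\pi(\varnothing)\sum_{(c,s)\in E_{ik}\cap\Pi_{-1-j}}\phi(c,s).
\end{equation}

\emph{Step 2: sums as integrals.} Fix $z>0$, distinct customer classes $i_1,\dots,i_p$, and distinct server classes $k_1,\dots,k_q$, with no edge between the two lists. Sum $z^{|c|-|s|}\phi(c,s)$ over the states whose classes, in order of first appearance, are given by these lists. We claim that the result equals, in $[0,\infty]$,
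\[
z^I\,\Gamma\int e^{b^z\cdot x}\,dx.
\]
The integral is over the points of $C(V)$ whose negative customer coordinates are exactly $x_{i_1}<\dots<x_{i_p}$ and whose positive server coordinates are exactly $x_{k_1}>\dots>x_{k_q}$.

The summand is $\phi$ with $\lambda$ replaced by $z\lambda$, and the sum factorizes over $c$ and $s$. Put $A_a=\{i_1,\dots,i_a\}$. Summing over the entries between successive first appearances, the factor for $c$ is
\[
\prod_{a=1}^p\frac{z\lambda_{i_a}}{\mu(\K(A_a))}\sum_{m\ge0}\Big(\frac{z\lambda(A_a)}{\mu(\K(A_a))}\Big)^m
=\prod_{a=1}^pz\lambda_{i_a}\int_0^\infty e^{-(\mu(\K(A_a))-z\lambda(A_a))t_a}\,dt_a.
\]
The integral also factorizes, over its negative and its positive coordinates. An unlisted server $k'$ is constrained only by $x_{k'}\le m_{k'}:=\min(\{0\}\cup\{x_{i_a}:i_a\sim k'\})$. Integrating $\mu_{k'}e^{\mu_{k'}x_{k'}}$ gives $e^{\mu_{k'}m_{k'}}$. The substitution $x_{i_a}=-(t_a+\dots+t_p)$ then turns the negative factor into the product just displayed. By symmetry, the positive factor equals the factor for $s$. This proves the claim.

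\emph{Step 3: the transform.} For $z>1$, multiply~\eqref{eq:cdf} by $z^{-1-j}$ and sum over $j\in\Z$. By Step 2,
\[
\frac{R_{ik}(z)}{z-1}=\lambda_i\,\pi(\varnothing)\,z^I\,\Gamma\int_{\{x\in C(V):\ x_k=\max_{k'\in\K_i}x_{k'}>0\}}e^{b^z\cdot x}\,dx.
\]
Integrating $x_i$ over $[x_k,\infty)$ gives the factor $1/(z\lambda_i)$ and sets $x_i=x_k$. Now write $x=y+t\one$ with $t=x_k>0$. Since $b^z(V)=1-z$, the variable $t$ gives the factor $1/(z-1)$. The variable $y$ gives $Z(G_{ik},b^z)$. This proves~\eqref{eq:lag} in $[0,\infty]$ for $z>1$. By Proposition~\ref{pr:rec}, the right-hand side is finite and continuous near $1$. Dominated convergence extends the identity to $z=1$.

\emph{Step 4: normalization.} Every customer is eventually matched. Summing~\eqref{eq:lag} at $z=1$ over $k\in\K_i$ therefore gives
\[
\lambda_i=\pi(\varnothing)\,\Gamma\sum_{k\in\K_i}Z(G_{ik},b^1).
\]
Root $Z(G,b^1)$ at $i$, and split its domain according to the class $k\in\K_i$ with the largest coordinate. On $V\setminus\{i\}$, write $x=y+t\one$ with $t=x_k\le0$. Since $b^1(V\setminus\{i\})=\lambda_i$, we get $Z(G,b^1)=\lambda_i^{-1}\sum_kZ(G_{ik},b^1)$. Proposition~\ref{pr:norm} follows.
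\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:size}]
For a connected acyclic digraph $H$, let $\Lambda_H$ be the lattice of integer vectors on its vertices with sum zero. We regard $P_H$ and $Q_H$ as polynomials on this lattice. Then $Q_H=\prod_Db(D)$, where $D$ ranges over all lower sides. For a single vertex, $P_H=Q_H=1$. An integer polynomial on a lattice is \emph{primitive} if, written in a basis, it is non-zero modulo every prime. Products of primitive polynomials are primitive.

\emph{Step 1: no pole cancels modulo a prime.} We claim that, for every lower side $D$, the restriction of $P_H$ to $\{b\in\Lambda_H:b(D)=0\}=\Lambda_D\oplus\Lambda_{\bar D}$ is primitive. Here $D$ and $\bar D$ also denote the induced digraphs. The claim implies that $P_H$ is primitive, since $H$ has a side whenever it has at least two vertices, by Lemma~\ref{le:partition}. We use induction on the number of vertices.

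Let $b^0$ come from positive flows on the arcs inside $D$ and inside $\bar D$. Choose an arc $u\to v$ leaving $D$, and put $b=b^0+\varepsilon(e_u-e_v)$. Then $b(D)=\varepsilon$. Every other lower side $D'$ splits $D$ or $\bar D$, so $b(D')\ge b^0(D')>0$.

Root $H$ at $u$. Write $x=y$ on $D$ and $x=y'+t\one$ on $\bar D$, with $y_u=y'_v=0$. The arcs leaving $D$ impose a constraint $t\ge\tau(y,y')$, where $\tau\ge0$ because of the arc $u\to v$. By monotone convergence,
\[
\varepsilon Z(H,b)=\iint e^{b^0\cdot(y,y')-\varepsilon\tau(y,y')}\,dy\,dy'\longrightarrow Z(D,b^0)\,Z(\bar D,b^0)\qquad(\varepsilon\downarrow0).
\]
The vectors $b^0$ fill an open subset of the span of $\Lambda_D\oplus\Lambda_{\bar D}$. On this lattice, we therefore have the polynomial identity
\[
P_H\,Q_D\,Q_{\bar D}=P_D\,P_{\bar D}\prod_{D'\ne D}b(D').
\]
Each form $b(D')$ takes the value $1$ on this lattice, because $D'$ splits $D$ or $\bar D$. The right-hand side is thus primitive by induction. So is the restriction of $P_H$, which proves the claim.

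\emph{Step 2: random rates.} We may assume that $F>n$. Put independent uniform flows in $\{1,\dots,2^\beta\}$ on the arcs of a spanning tree of $G$, and flow $1$ on the other arcs. The resulting probabilities are stable and have the common denominator $\sigma\le n^22^\beta$.

Let $p$ be a prime with $4F<p\le2^\beta/(2n)$. The tree arcs give a basis of $\Lambda_G$. Each residue of $b$ in $\Lambda_G/p\Lambda_G$ thus has probability at least $(1/p-2^{-\beta})^{n-1}\ge\frac12p^{1-n}$.

At least $F-n$ lower sides satisfy $2\le|D|\le n-2$. For such a side, consider the polynomial
\[
P_G(b)\prod_vb_v\prod_{D'\ne D}b(D').
\]
It has degree $2F$, and it is primitive on $\{b(D)=0\}$ by Step 1. By the Schwartz--Zippel lemma, it is non-zero modulo $p$ on at least half of the $p^{n-2}$ residues with $b(D)\equiv0$. The sets of residues obtained for different sides $D$ are disjoint. On each of these residues, $p$ divides $Q_G(b)$ but not $P_G(b)\prod_vb_v$. By~\eqref{eq:PQ} and~\eqref{eq:scaled}, $p$ then divides the reduced numerator $a$ of $\pi(\varnothing)$. Hence $p$ divides $a$ with probability at least $(F-n)/(4p)$.

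Mertens' first theorem states that $|\sum_{p\le x}(\ln p)/p-\ln x|\le2$ for $x\ge2$. It gives
\[
\mathbb E\log_2a\ge\frac{F-n}4\Big(\beta-\log_2(8nF)-\frac4{\ln2}\Big)\ge\frac{(F-n)\beta}8,
\]
where we used $F\le2^{n-1}$ and $\beta\ge4n+16$. Some choice of the flows attains this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Counting the perfect matchings of a bipartite graph is \#P-hard~\cite{V79}. Under \#ETH, there is $\varepsilon>0$ such that it cannot be done in time $O(2^{\varepsilon h})$ on bipartite graphs with $h$ vertices and $O(h)$ edges \cite[Theorem~1.1 and the preceding paragraph]{C18}.

Replace each vertex of degree $q\ge1$ with a path on $2q-1$ vertices, and attach its $q$ edges to the $q$ odd positions. This preserves the number of perfect matchings. Both hardness statements therefore hold for bipartite graphs $B$ with two parts of size $h$ and all degrees in $\{1,2,3\}$. We reduce from this problem, using the usual digit encoding of subset-sum reductions and polynomial interpolation.

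\emph{Step 1: encoding.} Fix $g\le h$, and divide each part of $B$ into $g$ groups of size at most $\lceil h/g\rceil$. Create two \emph{core customers} for each group of the first part and two \emph{core servers} for each group of the second. There are $m=2g$ core vertices of each kind. For $u$ in the first part and $w$ in the second, denote the core vertices of their groups by $i_u,i'_u$ and $k_w,k'_w$.

Assign distinct powers of ten $[\,\cdot\,]$, of $O(h)$ digits, to the vertices and edges of $B$. For each edge $e=uw$, create four \emph{links} between core vertices, with the following weights $\theta$:
\[
i_uk_w:\ [e]+[u]+[w],\qquad i'_uk'_w:\ [e],\qquad i'_uk_w:\ [e]+[u],\qquad i_uk'_w:\ [e]+[w].
\]
Let $\Li$ be the set of links. For $X\subseteq\Li$, let $\theta_v(X)$ be the total weight of the links of $X$ at $v$. The core customers $i,i'$ of a group $A$ receive the targets
\[
\tau_i=\sum_{e=uw:\,u\in A}([e]+[w])+\sum_{u\in A}[u],\qquad
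\tau_{i'}=\sum_{e=uw:\,u\in A}([e]+[u])-\sum_{u\in A}[u].
\]
The targets of the core servers are defined by exchanging $u$ and $w$. The targets of the core customers and those of the core servers have the same total, namely $\sum_{e=uw}(2[e]+[u]+[w])$.

Call $X$ a \emph{solution} if $\theta_v(X)=\tau_v$ for every core vertex $v$. Each power of ten occurs in at most six links, so there are no carries. The digit $[e]$ forces a solution to contain either exactly the first two or exactly the last two links of $e$. The digit $[u]$ at $i_u$ and the digit $[w]$ at $k_w$ then force the edges of the first kind to form a perfect matching. Conversely, every perfect matching meets all the targets in this way. Solutions are thus in bijection with perfect matchings, and each contains $2|E(B)|$ links. Since the totals agree, a set that is not a solution misses at least two targets.

\emph{Step 2: the compatibility graph.} Choose integers $f_{ik}$, indexed by the core customers $i$ and core servers $k$, whose sum at each core vertex $v$ is $-\theta_v(\Li)-2\tau_v$. Such integers, of $O(h)$ bits, exist because the prescribed row and column totals agree. We define $G$ and a flow with two parameters $t$ and $y$ as follows.
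\begin{itemize}
\item Join each core customer $i$ to each core server $k$, with flow $t+f_{ik}$.
\item For each pair $(i,k)$ that carries a link, add a server $s_{ik}$ joined to $i$, with flow $y$. Let $q$ be the number of these servers.
\item For each link of weight $\theta$ between $i$ and $k$, add a path from $s_{ik}$ to $k$ through three new vertices, with flows $\theta,3\theta,3\theta,\theta$.
\end{itemize}
The instance is stable when $y>0$ and $t>\max|f_{ik}|$. It has $n=\Theta(h)$ classes and customer degrees at most $4g$.

A lower set that contains a core customer contains all core servers. So, in each complementary pair of sides, one side avoids all core customers or all core servers. Deleting either kind of core vertex leaves $m$ components, each with at most $1+24\lceil h/g\rceil$ vertices. Hence
\begin{equation}\label{eq:F}
F\le F^*:=8g\,2^{24\lceil h/g\rceil},
\end{equation}
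and the sides can be listed by exhaustive search in time $(hF^*)^{O(1)}$.

\emph{Step 3: extracting the count.} In terms of flows, the integrand of $Z(G,b)$ is $\prod_{u\to v}e^{-f(u,v)(x_v-x_u)}$, where $f(u,v)$ is the flow on the arc. Root $G$ in the core. Integrating out the inner vertices of one path gives the convolution of four one-sided exponentials, evaluated at $\xi=x_{s_{ik}}-x_k$. Its Fourier transform is $(\theta^2+\omega^2)^{-1}(9\theta^2+\omega^2)^{-1}$, so it equals
\[
\frac{3e^{-\theta|\xi|}-e^{-3\theta|\xi|}}{48\theta^3}.
\]
This function is bounded and continuous. Substitute $x_{s_{ik}}=x_i-\gamma_{ik}/y$, and let $y\to\infty$. By dominated convergence, $y^qZ(G,b)$ tends to the integral over the core in which each of these functions is evaluated at $x_i-x_k\ge0$.

Expand their product, and let $X$ be the set of links for which the second exponential is chosen. The term indexed by $X$ is an integral $Z$ for the complete bipartite core, with total flow
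\[
a_v(X)=mt+2(\theta_v(X)-\tau_v)
\]
at each vertex $v$. A complete bipartite model is always empty at the end of a slot. By~\eqref{eq:scaled}, this integral is therefore $\sum_ia_i(X)/\prod_va_v(X)$, where $i$ ranges over the core customers. Consequently,
\[
\Big(\prod_{\text{links}}48\theta^3\Big)\lim_{y\to\infty}y^qZ(G,b)
=\sum_{X\subseteq\Li}(-1)^{|X|}\,3^{|\Li\setminus X|}\,\frac{\sum_ia_i(X)}{\prod_va_v(X)}.
\]
View the right-hand side as a rational function of $t$. A solution contributes $9^{|E(B)|}m^{2-2m}t^{1-2m}$. Any other set misses two targets, so its term has a pole of order at most $2m-2$ at $t=0$. The coefficient of $t^{1-2m}$ at $0$ thus determines the number of perfect matchings.

\emph{Step 4: running time.} The vector $b$ is affine in $(t,y)$. So $Q_G(b)$ is a known polynomial in $(t,y)$, and $P_G(b)$ has degree at most $F$. By~\eqref{eq:scaled}, the values of $\pi(\varnothing)$ on an $(F+1)\times(F+1)$ integer grid of stable instances determine $P_G(b)$ by interpolation. These instances have length $h^{O(1)}$. The limit and the coefficient of Step 3 are then read from an explicit rational function. The reduction takes time $(hF^*)^{O(1)}$, with an absolute constant in the exponent.

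With $g=h$, the reduction is polynomial and $F=O(n)$ by~\eqref{eq:F}. This proves (a). With $g=\lfloor d/4\rfloor$, an algorithm as in (b) would count perfect matchings in time $2^{O(\alpha+1/d)h}h^{O(1)}$, where the constant in the first exponent is absolute. This contradicts \#ETH when $\alpha$ is small and $d$ is large, which proves (b).
\end{proof}

\end{document}
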